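# Sequential Needle Descent for Driftless Systems of Any Bracket Order Using Overshooting Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Needle variation controllers apply one constant action at a time and ask that each action lower an objective. This paper shows that such actions can exploit Lie brackets of every order. We consider smooth driftless systems that satisfy the Lie algebra rank condition. The objective is smooth, has compact sublevel sets, isolated critical points and one local minimizer, and is not constant along any constant-input arc. We prove that, if one action can lower the objective at the initial state, then finitely many actions reach the minimizer exactly, each ending at a strictly lower cost than the last. The exceptional states form a null set, which is in general not empty. The proof rests on a Chow–Rashevskii theorem for polygons inscribed in a hypersurface. For convex objectives in this class, we give a memoryless randomized feedback that evaluates no Lie bracket, never increases the sampled cost, and converges with probability one from almost every state. Lastly, we study a neighborhood of a nondegenerate minimizer. There, standard line searches over small actions fail from most states of an underactuated system. If first-order brackets suffice for controllability, nearly doubling the second-order action restores convergence from almost every nearby state.

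## 1 Introduction

Wheeled vehicles, trailers and many swimming robots can reach configurations toward which no input points. They do so by combining inputs whose flows do not commute. Classical controllers construct these combinations explicitly, from sinusoids (Murray and Sastry 1993), bracket expansions (Lafferriere and Sussmann 1993; Chitour et al. 2013), or control loops with a controllable linearization (Coron 1992; Sontag 1995). The required maneuvers become more elaborate as the order of the brackets grows.

### 1.1 Needle Variations and Controllability

Sequential action control (Ansari and Murphey 2016) avoids planning maneuvers. At each feedback instant it applies one constant action that lowers an objective. Mamakoukas, MacIver and Murphey (2018) added second-order information to this scheme. They asserted that, for systems controllable with first-order brackets, a descending action exists away from the target and the actions converge for convex objectives. They proposed the extension to all controllable systems as future work.

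The assertion needs a correction. With a quadratic objective, even the differential drive has *traps*: states other than the target at which no single action lowers the cost (Section 5.1). Near the target, an ordinary line search leads to them from most initial states (Proposition 5).

The underlying question remains. Given an ordinary objective, can single actions, each of which lowers it, bring a controllable system to its target? For driftless systems we show that they can, under mild conditions on the objective, unless the initial state is already a trap. The actions must overshoot. An action that passes the minimum along its arc and stops just below the initial cost is almost a chord of a level set. We prove that these chords retain the controllability of the original system.

### 1.2 Paper Contribution and Structure

The main results concern smooth driftless systems satisfying the rank condition. We impose no bound on the bracket order and no regularity of the growth vector.

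- **Theorem 1.** If a connected hypersurface contains no constant-input arc, any two of its noncharacteristic points are joined by a chain of arbitrarily short constant-input chords.
- **Theorem 2.** Strictly descending actions reach the target in finitely many steps from exactly those states that are not traps. The objective must be nonconstant on constant-input arcs and have compact sublevel sets, isolated critical points and no other local minimizer. Obstacles are allowed.
- **Theorem 3.** If first-order brackets span, a closed-form overshooting feedback converges from almost every state near a nondegenerate target.
- **Theorem 4.** For convex objectives as in Theorem 2, one randomized feedback rule converges almost surely from almost every state, whatever the bracket order.

Costs are always compared at the ends of actions, and we do not require monotonicity within an action. We prove no convergence rate. Drift is treated only in Corollary 1.

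Section 2 reviews related work. Section 3 proves Theorems 1 and 2, Section 4 constructs the feedback laws, and Section 5 gives examples.

## 2 Existing Methods for Controllable Systems

### 2.1 Descent Methods for Nonholonomic Systems

Müller and Worthmann (2017) showed that predictive control with quadratic costs and no terminal conditions can leave the differential drive at rest arbitrarily near its target. Rosenfelder et al. (2022) extended this obstruction to other driftless systems. Two kinds of remedy have been developed.

The first changes the objective. Coron et al. (2020), Rosenfelder et al. (2022) and Krendelsberger et al. (2026) build non-quadratic costs from homogeneous approximations of the dynamics. Rifford and Trélat (2009) descend a sub-Riemannian value function. These objectives encode the bracket structure of the system.

The second relaxes descent. Motta and Rampazzo (2016) and Fusco et al. (2023) allow a simple objective, but lower it only over a block of actions that imitates a bracket. Such a block has four actions for a bracket of two fields and ten for a bracket of three. Fürnsinn et al. (2022) require decrease on average over several steps.

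We keep both the given objective and the requirement on each action. To our knowledge, convergence under both constraints has not been established for general bracket-generating systems.

### 2.2 Motion Along Level Sets

Tan and Yang (2007) study connectivity by admissible curves that stay inside a hypersurface. With two inputs, such curves follow a line field away from characteristic points, so they cannot provide local controllability there. Our chords leave the hypersurface and return to it.

Moves to another point of equal energy are known in sampling as over-relaxation (Adler 1981; Creutz 1987; Neal 2003). Chains of random Euclidean chords are stochastic billiards (Dieker and Vempala 2015). Dahinden and del Pino (2020) study billiards along sub-Riemannian geodesics.

Our proofs borrow the maximal-rank argument behind orbit theorems (Sussmann 1973; Stefan 1974; Jakubczyk and Sontag 1990) and the argument of Derridj (1972) on characteristic points. The idea that short, nearly tangent chords detect a full Taylor series comes from boundary rigidity (Lassas et al. 2003).

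## 3 Needle Descent Based on Nonlinear Controllability

This section first fixes the setting, then proves that chords are controllable, and finally turns chains of chords into descending sequences.

### 3.1 Actions and Objectives

Let $\mathcal X$ be a smooth manifold of dimension $N\ge2$, for example the open collision-free part of $\mathbb R^N$. Consider

$$\dot x=h_u(x):=\sum_{i=1}^M u_ih_i(x).\tag{1}$$

Vector fields act on functions as derivations. An *action* holds an input $u$ for a duration $\lambda$. Its effect depends only on $w=\lambda u$, and we write $\phi_w(x)$ for the resulting state.

Fix any $\Lambda>0$. An action is *admissible* if $|w|<\Lambda$ and its whole arc exists in $\mathcal X$. A small $\Lambda$ accommodates any bounds on amplitude and duration. A *needle arc* is a curve $t\mapsto\phi_{tu}(x)$, with $u\ne0$, on an interval of positive length.

With default control zero, a running cost $l$ and a terminal cost $m$ on a horizon $T$ give the objective $V=Tl+m$ at the current state. An action changes it according to

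$$V(\phi_w(x))=V(x)+\xi(x)^Tw+\tfrac12w^TS(x)w+O(|w|^3),\tag{2}$$

where

$$\xi_i=h_iV,\qquad S_{ij}=\tfrac12(h_ih_j+h_jh_i)V.$$

For a terminal cost, $\xi^Tu$ and $u^TSu$ are the mode insertion gradient and mode insertion Hessian of Mamakoukas et al. (2018).

**Assumption 1.** The fields $h_i$ are smooth. Together with their iterated Lie brackets, they span every tangent space. In particular, $M\ge2$.

**Assumption 2.** The objective $V$ is smooth and is not constant on any needle arc.

**Assumption 3.** The sets $\{V\le V(x)\}$, $x\in\mathcal X$, are compact, and the critical points of $V$ are isolated. The only local minimizer is the target $x^*$, and $V(x^*)=0$.

Assumption 2 forces the $h_i$ to be pointwise independent, since a zero of $h_u$ gives a constant needle arc. By a *convex objective* we mean a smooth convex function on $\mathcal X=\mathbb R^N$ with a unique minimizer $x^*$ and $V(x^*)=0$. It satisfies Assumption 3, and its level sets are connected.

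**Proposition 1.** *Assumption 2 holds on $\mathbb R^N$ in each of the following cases.*

(a) *The $h_i$ and $V$ are real analytic, the level sets of $V$ are compact, and every maximal integral curve of every $h_u$, $u\ne0$, is unbounded.*

(b) *The $h_i$ are smooth and pointwise independent, $V_0$ is smooth, and*
$$V=V_0+|x-x^*|^4e^{-|x|^2}p(x),$$
*where $p$ is a polynomial of degree at most $N+M$ whose coefficients lie outside a null set.*

*Proof.* See the Appendix. ∎

If $V_0$ is strongly convex with minimizer $x^*$, the same is true of $V$ in (b) for small $p$.

**Definition 1.** A *descending sequence* is a finite, nonempty sequence of admissible actions, each ending at a strictly lower value of $V$ than it started from. A state $x\ne x^*$ is a *trap* if no admissible action at $x$ lowers $V$.

### 3.2 Dependence of Chords on Lie Bracket Structure

Throughout this subsection Assumption 1 holds. Let $\Sigma\subset\mathcal X$ be an embedded hypersurface containing no needle arc, and let $F$ denote a local defining function of $\Sigma$.

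A point of $\Sigma$ is *regular* if some $h_i$ is transverse to $\Sigma$ there. Otherwise it is *singular*, or characteristic. A *chord* is an admissible action $w\ne0$ whose endpoints lie on $\Sigma$, with $h_w$ transverse to $\Sigma$ at both. The reverse of a chord is a chord. Finite chains of chords therefore divide the regular points into *classes*.

**Proposition 2.** *The singular points lie in a countable union of embedded hypersurfaces of $\Sigma$. Hence the regular points are open, dense and of full measure in $\Sigma$.*

*Proof.* See the Appendix. ∎

The next result is the main use of the rank condition. It says that short needles cannot keep returning to a submanifold of codimension two or more.

**Proposition 3.** *Let $O\subset\mathcal X$ be a nonempty embedded submanifold of codimension at least two that contains no needle arc. Suppose that*

$$\dim\{u:h_u(x)\in T_xO\}\ge M-1\qquad\text{for all }x\in O.\tag{3}$$

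*After relabeling the inputs and replacing $O$ by a nonempty open subset, there are coordinates $(s,y,z)$, with $s$ scalar, in which $O=\{s=0,\ z=0\}$ and $h_1=\partial_s$. Moreover, with $E=\operatorname{span}(e_1,e_2)\subset\mathbb R^M$, every $x\in O$ has the following properties.*

(a) *$\phi_w(x)\notin O$ for all sufficiently small nonzero $w\in E$.*

(b) *For some $u\in E$, the function $z(\phi_{tu}(x))$ vanishes to finite order at $t=0$.*

*Proof.* If all $h_i$ were everywhere tangent to $O$, their brackets would be too. After relabeling and shrinking, $h_1$ is therefore nowhere tangent to $O$, and a flow box gives the coordinates. Put

$$a_i(s,y)=(h_iz)(s,y,0).$$

Then $a_1=0$. By (3), each $h_i$ lies in $TO+\mathbb Rh_1$ along $O$, so $a_i(0,y)=0$.

Suppose that all $a_i$ vanish to infinite order on $\{s=0\}$. Consider the functions $f$ for which $f(s,y,0)$ vanishes to infinite order on $\{s=0\}$. This set contains the components of $z$. It is preserved by each $h_i$, because on $\{z=0\}$

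$$h_if=(h_is)\,\partial_sf+(h_iy)\cdot\partial_yf+a_i\cdot\partial_zf.$$

Every bracket would then annihilate $z$ along $O$, contrary to Assumption 1.

Let $j\ge1$ be the least integer for which some $\partial_s^ja_i(0,y)$ is nonzero. After relabeling and shrinking,

$$h_2z=s^jb(s,y)+B(s,y,z)\,z,\tag{4}$$

where $b$ and $B$ are smooth and $b$ has no zeros.

On $O$, let $\varepsilon=-h_2s$. The field $Y=h_2+\varepsilon h_1$ is tangent to $O$. If $Y\varepsilon$ vanished identically, the integral curves of $Y$ would be needle arcs in $O$. We may therefore shrink once more so that $Y\varepsilon$ has no zeros.

To prove (a), suppose that $\phi_{w_k}(x)\in O$ for nonzero $w_k\to0$ in $E$. The equation $s(\phi_{w_k}(x))=0$ gives $w_k=t_k(\varepsilon_k,1)$, with $t_k\to0$, $t_k\ne0$ and $\varepsilon_k\to\varepsilon(x)$. Along the needle with input $(\varepsilon_k,1)$, between the times $0$ and $t_k$,

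$$\ddot s=-Y\varepsilon(x)+o(1).$$

For large $k$ this does not vanish. Since $s$ is zero at both ends, it has a constant, nonzero sign in between. Along this needle $\dot z=h_2z$, so variation of constants in (4) gives

$$z(t_k)=\int_0^{t_k}\big(b(x)+o(1)\big)\,s(t)^j\,dt\ne0.$$

This contradicts $\phi_{w_k}(x)\in O$.

For (b), take $u=(\varepsilon(x)+1,1)$. Then $s(t)=t+O(t^2)$, and (4) gives $z(t)=b(x)t^{j+1}/(j+1)+O(t^{j+2})$. ∎

We next let chords vary. By the implicit function theorem, each chord extends to a smooth *chord map*

$$(w,x)\mapsto\phi_{\tau(w,x)w}(x)\in\Sigma,$$

defined for nearby $w$ and nearby $x\in\Sigma$, with $\tau$ near $1$. For fixed $w$, this is a local diffeomorphism of $\Sigma$ whose inverse is a chord map of the reversed chord.

A *family* $T(a,x)$ is a locally defined finite composition of chord maps whose vectors $w$ depend smoothly on a parameter $a$. We include the identity. Families preserve classes. They are closed under composition, inversion in $x$, and smooth substitution in $a$.

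**Proposition 4.** *For every regular point $x_0$ there is a family $T$ such that $T(0,\cdot)$ is the identity near $x_0$ and $\partial_aT(0,x_0)$ maps onto $T_{x_0}\Sigma$. In particular, classes are open.*

*Proof.* For regular $x$, let $\mathcal D(x)$ be the union of the ranges of $\partial_aT(0,x)$, over all families with $T(0,\cdot)$ equal to the identity near $x$. Composition shows that $\mathcal D(x)$ is a vector space and is the range for a single such family. Every family satisfies

$$\partial_xT(a,x)\,\mathcal D(x)=\mathcal D(T(a,x)),\qquad \operatorname{range}\partial_aT(a,x)\subset\mathcal D(T(a,x)).\tag{5}$$

The first relation follows by conjugation with $T(a,\cdot)$. The second follows by considering $a'\mapsto T(a+a',\cdot)\circ T(a,\cdot)^{-1}$. Thus $d=\dim\mathcal D$ is constant on the class $C$ of $x_0$.

Choose $T$, with $a\in\mathbb R^d$ and $T(0,\cdot)$ the identity, so that $\partial_aT(0,x_0)$ maps onto $\mathcal D(x_0)$. Let $\Pi\subset\Sigma$ be a slice through $x_0$ complementary to $\mathcal D(x_0)$. Then $(a,p)\mapsto T(a,p)$, $p\in\Pi$, is a chart of $\Sigma$ near $x_0$. By (5), the $a$-directions span $\mathcal D$ at every point of $C$ in this chart. Let $O=\{p=x_0\}\subset C$.

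Fix $x\in O$. Choose inputs $u_0\ne0$ and $e$, with $h_{u_0}(x)$ tangent and $h_e(x)$ transverse to $\Sigma$. The function

$$\Psi(t,\varepsilon)=t^{-1}F\big(\phi_{t(u_0+\varepsilon e)}(x)\big)$$

extends smoothly to $t=0$, where it equals $\varepsilon\,h_eF(x)$. Near the origin its zero set is a graph $\varepsilon=\varepsilon(t)$, with $\varepsilon(0)=0$. Put

$$\gamma(t)=\phi_{t(u_0+\varepsilon(t)e)}(x)\in\Sigma.$$

The function $\varepsilon(t)$ is constant on no interval, because $\Sigma$ contains no needle arc. Hence $t\,\varepsilon(t)\,\varepsilon'(t)\ne0$ for a dense set of $t$.

For these $t$, the needle from $x$ to $\gamma(t)$ is a chord. Indeed, the derivatives of $F$ along it at its two ends are $\varepsilon(t)h_eF(x)$ and $-t\varepsilon'(t)\partial_\varepsilon\Psi$. So $\gamma(t)\in C$ and, by (5), $\gamma'(t)\in\mathcal D(\gamma(t))$.

The derivative of $p\circ\gamma$ thus vanishes on a dense set. It follows that $\gamma(t)\in O$ for all small $t$, and that $h_{u_0}(x)=\gamma'(0)\in T_xO$. As $x$ and $u_0$ were arbitrary, $O$ satisfies (3).

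If $d\le N-2$, apply Proposition 3 to $O$. The field $h_1$ is not tangent to $O$, so by the last paragraph it is transverse to $\Sigma$. Take $e=e_1$ and $u_0\in E$. The curve $\gamma$ then contradicts Proposition 3(a). Hence $d=N-1$. ∎

It remains to show that singular points cannot separate two classes.

**Theorem 1.** *Let Assumption 1 hold, and let $\Sigma$ be a connected embedded hypersurface that contains no needle arc. For every $\Lambda>0$, any two regular points of $\Sigma$ are joined by a finite chain of chords.*

*Proof.* Let $C$ be a class and let $C'$ be the union of the other classes. Suppose that $C'\ne\emptyset$.

*Step 1: a smooth wall.* Both sets are open, and their union is dense. Since $\Sigma$ is connected, $W=\overline C\cap\overline{C'}$ is a nonempty closed set of singular points, with closures taken in $\Sigma$.

By Proposition 2 and Baire's theorem, there is a coordinate ball $U\subset\Sigma$, centered at a point of $W$, such that $W\cap U$ lies in a coordinate hyperplane $O$ of $U$. Each half of $U\setminus O$ is connected and misses $W$, so it meets only one of $C$ and $C'$. Both sets meet $U\setminus O$, because the center lies in $W$. Therefore the regular points of one half lie in $C$, those of the other lie in $C'$, and $O\subset W$.

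All $h_u$ are tangent to $\Sigma$ along $O$, so (3) holds. Apply Proposition 3, where $z$ is now scalar. On $O$ we have $\partial_yF=0$ and $\partial_sF=h_1F=0$, so $\partial_zF\ne0$. Locally, $(s,y)$ are coordinates on $\Sigma$, and the two halves are $s>0$ and $s<0$.

*Step 2: a sufficient condition for crossing.* It suffices to find a short needle with two parameter intervals, on each of which $F$ takes both signs, such that $s>0$ on one interval and $s<0$ on the other. Taking the intervals compact, these conditions persist when the starting point $x'$ is perturbed. The map $(t,x')\mapsto F(\phi_{tu}(x'))$ is a submersion. By Sard's theorem, all its zeros in $t$ are simple for almost every $x'$. Such a needle contains a chord from $C$ to $C'$, which is impossible.

*Step 3: the leading term.* For some $x\in O$, the function $w\mapsto F(\phi_w(x))$ on $E$ has a nonzero Taylor series at $0$. If $F(s,y,0)$ has finite order in $s$ for some $y$, this follows by using $e_1$. Otherwise, $F$ is a nonvanishing multiple of $z$ plus a function flat in $s$, and it follows from Proposition 3(b). Let $P$ be the first nonzero homogeneous term of this series.

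Call $u\in E$ *good* if $P(u)\ne0$ and $h_us(x)\ne0$. All but finitely many unit vectors are good. For good $u$ and small $t_0>0$, the values $F(\phi_{\pm t_0u}(x))$ have the signs of $P(\pm u)$. Also, $s$ is strictly monotone on $[-t_0,t_0]$ along all nearby needles with input $u$. By shifting $z$, we can start at a nearby point $x'$ with $s(x')=0$ and with $F(x')$ of either sign.

*Step 4: even degree.* Take a good $u$, and give $F(x')$ the sign opposite to $P(u)$. Then $F$ changes sign in both $(-t_0,0)$ and $(0,t_0)$, where $s$ has opposite signs. Step 2 applies.

*Step 5: odd degree.* Now the choice of sign for $F(x')$ places a sign change of $F$ in whichever of these two intervals we prefer. We therefore need only a good needle through $x$ along which $F$ also changes sign near a point with $s\ne0$.

Because $P$ is odd, it changes sign at some unit vector $u_*\in E$. Because $\Sigma$ contains no needle arc, there are arbitrarily small $t_*>0$ with $F(\phi_{t_*u_*}(x))\ne0$. Fix one, small enough for Proposition 3(a). Replacing $F$ by $-F$ if necessary, assume that this value is positive.

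Choose a good unit vector $u$ near $u_*$ with $P(u)<0$ and $F(\phi_{t_*u}(x))>0$. Set

$$t_1=\inf\{t>0:F(\phi_{tu}(x))>0\}\in(0,t_*).$$

Along this needle, $F$ is nonpositive on $[0,t_1]$ and vanishes identically on no interval. It therefore takes both signs in every neighborhood of $t_1$. The point $\phi_{t_1u}(x)$ lies on $\Sigma$, but not on $O$ by Proposition 3(a). So $s\ne0$ there, and Step 2 applies again. ∎

The condition on needle arcs cannot be omitted from Theorem 1. For the Brockett integrator, $\dot x_1=u_1$, so the plane $x_1=0$ has no chords.

### 3.3 Existence of Descending Sequences

On a noncritical level set of $V$, the regular points are those with $\xi\ne0$. We use the word *regular* for all states with $\xi\ne0$.

We also use Krener's theorem (1974). For a bracket-generating set of vector fields, the states reachable from a point by finitely many forward flows, without leaving a given neighborhood, form a set with nonempty interior.

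**Theorem 2.** *Let Assumptions 1–3 hold, let $\Lambda>0$, and let $x_0\ne x^*$.*

(a) *A descending sequence leads from $x_0$ exactly to $x^*$ if and only if $x_0$ is not a trap. The traps form a null set.*

(b) *If $V$ is convex, a descending sequence leads from $x_0$ to a state $x_f$ if and only if $V(x_f)<V(x_0)$, $x_0$ is not a trap, and some admissible action at $x_f$ raises $V$.*

*Proof.* Necessity is clear in both parts. Traps satisfy $\xi=0$, so they form a null set by Proposition 2, Fubini's theorem, and the isolation of critical points.

Suppose that $x_0$ is not a trap. Let $R$ be the set of endpoints of descending sequences from $x_0$, and let $A=\overline R$, which is compact. We use three facts.

1. If an admissible action from $p\in A$ lowers $V$, its endpoint lies in $A$. This follows by continuity.
2. If a chord of a level set starts in $A$, it ends in $A$. By transversality, a slightly shorter or longer action lowers $V$, and $A$ is closed.
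3. If a descending action leads from $p\in R\cup\{x_0\}$ to $q$, then $R$ contains a regular point on almost every level between $V(q)$ and $V(p)$. To see this, truncate the action and apply Sard's theorem along its arc.

*Step 1: filling a band.* Let $(\alpha,\beta)$ contain no critical value, with $\beta\le V(x_0)$. Let $K$ be a component of $V^{-1}((\alpha,\beta))$. The proper submersion $V:K\to(\alpha,\beta)$ is a trivial fibration with connected fibers $K_c$.

Suppose that $A$ contains a regular point of $K_{c_1}$. Fact 2, Theorem 1 and the density of regular points give $K_{c_1}\subset A$.

Whenever $K_c\subset A$, a short descending needle from a regular point of $K_c$ meets all slightly lower levels at regular points. Those fibers then lie in $A$ as well. The set of $c$ with $K_c\subset A$ is also closed in $(\alpha,\beta)$. Hence

$$K_c\subset A\qquad\text{for all }c\in(\alpha,c_1].\tag{6}$$

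*Step 2: reaching the lowest level.* Let $\alpha=\min_AV$. Choose $\beta\in(\alpha,V(x_0))$ so that $(\alpha,\beta)$ contains no critical value. Some descending sequence ends below $\beta$. By Fact 3 and (6), $A$ contains an open set $K'=K\cap\{V<c_1\}$, with $K$ and $c_1$ as in Step 1.

By compactness, $\overline{K'}$ contains a point $p$ with $V(p)=\alpha$. Take a connected neighborhood of $p$ inside $\{V<c_1\}$. By the Chow–Rashevskii theorem, finitely many admissible actions join a point of $K'$ to $p$ within this neighborhood. Stop the path when $V$ first equals $\alpha$. Until then it stays in $K'$. We obtain one admissible action $w$ from a point of $K'$ to a point $q$ with $V(q)=\alpha$.

If $q$ were not a local minimizer, the same $w$ would take a nearby point of $K'$ to a level below $\alpha$. This contradicts Fact 1. Hence $q=x^*$ and $\alpha=0$. Small punctured balls about $x^*$ are connected and meet $K'$, so they lie in $K'\subset A$.

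*Step 3: exact arrival.* In (a), put $x_f=x^*$. A short needle from $x_f$ reaches a regular point $x'$ in the interior of $A$, with $V(x')>V(x_f)$.

Such a point also exists in (b). There, Fact 3 applied to a first action, together with (6), gives $\{V<V(x_0)\}\subset A$. We then truncate an action that raises $V$ from $x_f$.

Choose a basis $u^1,\dots,u^M$ of $\mathbb R^M$ with $h_{u^i}V>0$ on a neighborhood of $x'$ contained in $A$. By Krener's theorem, forward flows of these fields within the neighborhood reach an open set from $x'$. This set contains a point of $R$.

From that point, run the same flows backward, subdividing them if necessary. Each action lowers $V$, and the last ends at $x'$. One more descending action leads to $x_f$. ∎

Part (b) says that only the first and the last action can be obstructed. In part (a), all arcs remain in $\mathcal X$, so the motion is collision-free. The result applies, for example, to navigation functions (Rimon and Koditschek 1992) that satisfy Assumption 2. It does not remove local minimizers created by obstacle penalties.

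**Corollary 1.** *Under Assumptions 1–3, let $x_0\ne x^*$ not be a trap of (1), and let $g$ be any smooth vector field. If input amplitudes are unrestricted, finitely many constant actions of $\dot x=g+h_u$, each lowering $V$, lead from $x_0$ into any prescribed neighborhood of $x^*$.*

*Proof.* As $\lambda\to0$, the time-$\lambda$ flow of $g+h_{w/\lambda}$ converges locally uniformly to $\phi_w$. The finitely many strict inequalities of Theorem 2 persist. ∎

## 4 Control Synthesis

We now choose the actions by feedback. In this section $\mathcal X=\mathbb R^N$.

### 4.1 Failure of Standard Line Searches

Call the target *nondegenerate* if the $h_i(x^*)$ are independent and $V$ has a minimum of value zero at $x^*$ with positive definite Hessian $\Omega$. Write $h=[h_1\cdots h_M]$.

At such a target, $D\xi\,h=h^T\Omega h$ is invertible. Near $x^*$, the set $Z=\{\xi=0\}$ is therefore a manifold of dimension $N-M$, transverse to the span of the $h_i$. Every nearby state is uniquely $\phi_w(\pi(x))$ with $w$ small and $\pi(x)\in Z$. Since $h_i\pi=0$ on $Z$, we have $|h_i\pi|\le C|\xi|$.

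Let $U$ be the component of $\{V<c\}$ containing $x^*$. For small $c$ and $\Lambda$, the functions $w\mapsto V(\phi_w(x))$, $x\in U$, are uniformly strongly convex on $|w|<\Lambda$. An action that does not raise $V$ thus stays in $U$ and satisfies

$$|w|\le C|\xi(x)|,\qquad |\pi(\phi_w(x))-\pi(x)|\le C|\xi(x)|^2.\tag{7}$$

**Proposition 5.** *Let $M<N$, let the target be nondegenerate, and let $U$ and $\Lambda$ be as above. Every point of $Z\cap U$ other than $x^*$ is a trap. Moreover, fix $\kappa>0$ and require each action to satisfy*

$$V(x_{k+1})\le V(x_k)-\kappa|\xi(x_k)|^2.\tag{8}$$

*Then the initial states from which convergence to $x^*$ is possible occupy a fraction $O(\delta^{N-M})$ of the ball of radius $\delta$ about $x^*$.*

*Proof.* The first claim follows from (7). If $x_k\to x^*$, summing (7) and (8) gives

$$|\pi(x_0)-x^*|\le CV(x_0)/\kappa=O(\delta^2).$$

Since $\pi$ is a submersion onto $Z$, the volume estimate follows. ∎

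Condition (8) holds for exact line searches and for Armijo backtracking from a fixed initial step, in either the gradient or the Newton direction.

### 4.2 Analytical Solution for First-Order Brackets

The quadratic model (2) is minimized by $w=-S^{-1}\xi$. We use almost twice this action:

$$w(x)=-(2-\theta)\,S^{-1}\xi,\qquad \theta=V^2+|\xi|^{1/2}.\tag{9}$$

**Theorem 3.** *Let the $h_i$ and $V$ be smooth, let the target be nondegenerate, and suppose that the $h_i$ and $[h_i,h_j]$ span $\mathbb R^N$ at $x^*$. On a sufficiently small neighborhood $U$ as above, the feedback (9) strictly lowers $V$ at every regular state, and its iterates converge to $x^*$ from almost every state.*

*Proof.* Let $\Phi(x)=\phi_{w(x)}(x)$. By (2), for small $U$ and some $c_0>0$,

$$V(\Phi(x))-V(x)=-\tfrac12\theta(2-\theta)\,\xi^TS^{-1}\xi+O(|\xi|^3)\le-c_0\theta|\xi|^2.$$

The map $\Phi$ is $C^1$, and

$$D\Phi(x^*)=I-2h(h^T\Omega h)^{-1}h^T\Omega$$

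is an involution. So $\Phi$ is a diffeomorphism from $U$ onto an open subset of $U$.

If $V(x_k)$ has a positive limit, then $\sum_k|\xi(x_k)|^2<\infty$. By (7), $x_k$ converges to a fixed point $z\in Z\cap U$ different from $x^*$.

At $z$ we have $D\xi\,h=S+A$, where $A_{ij}=\frac12[h_j,h_i]V$ is skew-symmetric. With $\omega=2-V(z)^2$, the derivative $D\Phi(z)$ acts on the span of the $h_i(z)$ by the matrix

$$(1-\omega)I-\omega S^{-1}A.$$

The eigenvalues of $S^{-1}A$ are purely imaginary. Since $\xi(z)=0$ and first-order brackets span, $|A|$ is at least a constant multiple of $|\nabla V(z)|$, and hence of $V(z)^{1/2}$. Thus $D\Phi(z)$ has an eigenvalue with squared modulus at least

$$\big(1-V(z)^2\big)^2+c_1V(z),$$

where $c_1>0$ is independent of $z$. This exceeds $1$ when $U$ is small.

We conclude as in saddle-avoidance arguments (Lee et al. 2016; Panageas and Piliouras 2017). By the center-stable manifold theorem (Shub 1987, Theorem III.7), $z$ has a neighborhood such that the points whose forward orbits remain in it lie on a disc of dimension less than $N$. Countably many such neighborhoods cover $(Z\cap U)\setminus\{x^*\}$. Every orbit that fails to converge to $x^*$ therefore starts in a preimage of one of these discs under an iterate of $\Phi$. These preimages form a null set. ∎

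The brackets enter through $A$, which does not appear in the quadratic model (2). They make the traps unstable for an overshooting feedback, although they provide no descending action at the traps themselves.

### 4.3 Algorithmic Description for Arbitrary Bracket Order

Let $V$ be convex. Define the open set

$$\mathcal G=\Big\{x:\ h_u(x)\cdot\nabla V(x)>\tfrac12|h_u(x)|\,|\nabla V(x)|\ \text{ for some }u\Big\}.$$

On $\mathcal G$, some available velocity is within $60^\circ$ of steepest descent. The controller descends there and follows chords elsewhere.

> **Algorithm 1.** At the current state $x$:
>
> 1. If $x\in\mathcal G$, draw $w$ uniformly from $\{|w|<\Lambda\}$. Apply it if it is admissible and lowers $V$.
> 2. If $x\notin\mathcal G$, draw a unit vector $u$ uniformly. Simulate the needle until the first time $\tau>0$ at which $V$ returns to $V(x)$, at a state $x'$. If $\tau<\Lambda$, and both $u^T\xi(x)$ and $u^T\xi(x')$ are nonzero, apply $w=\tau u$ with probability $\min\{1,r\}$, where
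> $$r=\frac{|u^T\xi(x)|}{|u^T\xi(x')|}\exp\int_0^\tau(\operatorname{div}h_u)(\phi_{tu}(x))\,dt.$$
> 3. If no action was applied, remain at $x$.

Each iteration simulates one constant input. The rule stores no history and needs no knowledge of the bracket order. Its acceptance probability is the Metropolis rule for an involution (Tierney 1998).

### 4.4 Global Convergence

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $V$ be a convex objective, and let $\Lambda>0$. Under Algorithm 1, $V(x_k)$ never increases. For almost every initial state, $x_k\to x^*$ with probability one.*

*Suppose in addition that the $h_i$ and $V$ are analytic and that every $h_u$ is complete. Begin by repeating Step 1, without the test $x\in\mathcal G$, until $N$ actions have been applied. Then convergence holds with probability one from every state $x_0\ne x^*$ that is not a trap.*

*Proof.* Monotonicity holds by construction. For $c>0$, let $\Sigma_c=\{V=c\}$, and let $\mu_c$ be surface measure on $\Sigma_c$ divided by $|\nabla V|$. The *chord chain* is the Markov chain that applies Step 2 at every state, whether or not it lies in $\mathcal G$.

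*Invariance.* Consider the pairs $(x,u)$, with $x\in\Sigma_c$, for which Step 2 proposes a move. They form an open set, on which $(x,u)\mapsto(x',-u)$ is a smooth involution.

The flux of $h_u$ through $\Sigma_c$ is $|u^T\xi|\,\mu_c$. By Liouville's formula, transport along the needle multiplies this flux by $\exp\int\operatorname{div}h_u\,dt$. Hence $r$ is the Jacobian of the involution with respect to $\mu_c\otimes du$. The measure $\min\{1,r\}\,\mu_c\otimes du$ is invariant under the involution. The chord chain is therefore reversible with respect to the finite measure $\mu_c$.

*Ergodicity.* Let $f$ be the indicator of a set that is invariant for the chord chain, up to null sets. Acceptance probabilities are positive, so $f(x')=f(x)$ for almost every proposal.

Fix $u$. By Sard's theorem, almost every needle with input $u$ that starts transversally on $\Sigma_c$ meets $\Sigma_c$ only transversally. A chord along such a needle is a finite chain of first returns. Thus every chord map preserves $f$ for almost every $(w,x)$.

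Composition of $f$ with a smooth family of local diffeomorphisms is continuous in $L^1_{\rm loc}$. So the same holds for every $w$ and almost every $x$. Consequently, each family satisfies $f(T(a,x))=f(x)$ for every $a$ and almost every $x$.

Apply this to the family of Proposition 4. By Fubini's theorem, $f$ is almost everywhere constant near each regular point. These constants agree at the two ends of any chord. Theorem 1 and Proposition 2 show that $f$ is almost everywhere constant on $\Sigma_c$.

*The set $\mathcal G$ meets every level.* On $\Sigma_c$ we have $\nabla V\cdot(x-x^*)>0$, so $\nabla V$ has Brouwer degree one on $\{V<c\}$. The field $-h_1$ has no zeros, so its degree is zero. The straight homotopy between these two fields must vanish somewhere on $\Sigma_c$. At that point $\nabla V$ is a positive multiple of $h_1$, and the point lies in $\mathcal G$.

Hence $\mu_c(\mathcal G)>0$. By the ergodic theorem, the chord chain reaches $\mathcal G$ almost surely from $\mu_c$-almost every state. By the coarea formula, the states from which it may fail to do so form a Lebesgue null set $\mathcal N$.

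*Convergence.* Give $x_0$ a positive probability density. The chord chain preserves Lebesgue measure, and Step 1 either stays in place or applies one of the local diffeomorphisms $\phi_w$. Each $x_k$ therefore has an absolutely continuous law and almost surely avoids $\mathcal N$. By the Markov property, the process visits $\mathcal G$ infinitely often.

Fix rational numbers $0<c<c'$. On the compact set $\overline{\mathcal G}\cap\{c\le V\le c'\}$, the vector $\xi$ does not vanish. So there is $\eta>0$ such that Step 1 lowers $V$ by at least $\eta$ with probability at least $\eta$ there. Since $V\ge0$, the conditional Borel–Cantelli lemma shows that $\mathcal G\cap\{c\le V\le c'\}$ is visited only finitely often.

It follows that $V(x_k)\to0$, and hence $x_k\to x^*$, almost surely. Fubini's theorem gives the statement for almost every $x_0$.

*The analytic case.* At a state $x\ne x^*$ that is not a trap, the accepted $w$ is uniformly distributed on a nonempty open set. The analytic function $w\mapsto w^T\xi(\phi_w(x))$ is not identically zero, by Assumption 2. The next state is thus almost surely regular, and the first $N$ accepted actions have a joint density.

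The map from these $N$ actions to the final state is analytic on a connected domain. Krener's construction gives a point where its rank is $N$, so it has rank $N$ almost everywhere. The state after the initial phase therefore has a density, and the first part applies. ∎

## 5 Examples

### 5.1 2D Kinematic Differential Drive

Take forward speed and turning rate as inputs, with heading $\vartheta\in\mathbb R$:

$$\dot x_1=u_1\cos\vartheta,\qquad \dot x_2=u_1\sin\vartheta,\qquad\dot\vartheta=u_2.$$

Let $V=\frac12(q_1x_1^2+q_2x_2^2+q_3\vartheta^2)$ with $q_i>0$, and start at $(0,d,0)$. While $|\vartheta|\le\pi/2$, every needle satisfies $x_2-d=x_1\tan(\vartheta/2)$, so $|x_2-d|\le|x_1\vartheta|$. The change in cost then obeys

$$2\Delta V\ge q_1x_1^2+q_3\vartheta^2-2q_2|d|\,|x_1\vartheta|.$$

This is nonnegative if $|d|\le\sqrt{q_1q_3}/q_2$. For $|\vartheta|>\pi/2$ and small $d$, the heading term alone exceeds the initial cost. So for small $d\ne0$, no constant action of any size lowers a running or terminal cost of this form.

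This contradicts Proposition 5 and Theorem 1 of Mamakoukas et al. (2018) as stated. Their proof fixes all inputs but one at their default values, and later treats all of them as free. With default zero, the bracket terms in that proof vanish.

On the other hand, every needle of this system is unbounded, so Proposition 1(a) applies. Theorems 2, 3 and 4, including the analytic case of Theorem 4, hold for every positive definite quadratic objective.

### 5.2 Systems with Higher-Order Brackets

The chained form

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_j=x_{j-1}u_1\quad(3\le j\le N)$$

is the local model of a vehicle with trailers at a generic configuration. It requires brackets of $N-1$ fields. Its needles are complete and unbounded, so Theorems 2 and 4 hold for every $N$ and every positive definite quadratic objective. Its fields are divergence-free, so the exponential factor in Algorithm 1 equals one.

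Higher bracket order can force actions to be more nearly neutral. For $n\ge2$, consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1^{n-1}u_2,\qquad V=\tfrac12|x|^2.$$

Near the origin, $|\xi|$ is comparable to $|(x_1,x_2)|$. By (7), a small descending action changes $x_3$ by $O(|\xi|^n)$. If every action must lower $V$ by $\kappa|\xi|^n$, summation shows that convergence requires $|x_3|=O(|x|^2)$ initially. No fixed power of $|\xi|$ can therefore replace the square in (8) for all systems.

## 6 Conclusion

For driftless bracket-generating systems and objectives satisfying Assumptions 2 and 3, the only obstruction to reaching the target by single descending actions is the absence of a first descending action. The reason is that chords of a level set inherit the controllability of the dynamics. For convex objectives in this class, the same fact yields a feedback that converges almost surely from almost every state without evaluating a bracket.

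Three questions remain open. We have no general bound on the number of actions, and Section 5.2 shows that progress must be slow near a trap of high bracket order. Algorithm 1 assumes exact return to a level set, and its sensitivity to numerical and model errors is not analyzed here. Finally, our results do not cover systems whose controllability depends on brackets with the drift.

## Appendix: Derivations and Proofs

### A.1 Proof of Proposition 1

(a) If $V$ is constant on a needle arc, analyticity makes it constant on the whole maximal integral curve. That curve is then bounded, contrary to the hypothesis.

(b) Fix $x\ne x^*$ and a unit vector $u$. The map

$$p\mapsto\big(h_uV(x),\,h_u^2V(x),\dots,h_u^{N+M}V(x)\big)$$

is affine. It is also onto. To see this, take an affine function $\ell$ with $\ell(x)=0$ and $h_u\ell(x)\ne0$. The polynomials $\ell,\ell^2,\dots,\ell^{N+M}$ give a triangular matrix with nonzero diagonal.

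The triples $(x,u,p)$ at which all these derivatives vanish thus form a submanifold of codimension $N+M$. The pairs $(x,u)$ form a manifold of dimension $N+M-1$. So the submanifold has smaller dimension than the space of polynomials, and its projection to that space is null.

Every needle arc is nonconstant and hence contains a state other than $x^*$. For $p$ outside the null set, $V$ is therefore constant on no needle arc. ∎

### A.2 Proof of Proposition 2

Work locally, and choose a vector field $\nu$ with $\nu F=1$. The fields $Y_i=h_i-(h_iF)\nu$ are tangent to $\Sigma$. Let $\mathcal I$ be the ideal of smooth functions generated by

$$Y_{j_1}\cdots Y_{j_k}h_iF,\qquad k\ge0.$$

Each $Y_j$ preserves $\mathcal I$. So does each $h_j$, because $h_jf=Y_jf+(h_jF)\,\nu f$. Every iterated bracket of the $h_i$, applied to $F$, therefore lies in $\mathcal I$.

Let $x$ be singular. By Assumption 1, some generator of $\mathcal I$ is nonzero at $x$. Choose one with $k$ minimal. Since all $h_iF$ vanish at $x$, we have $k\ge1$. This generator has the form $Y_jf$, where $f$ is a generator with $f(x)=0$.

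Thus $x$ lies in $\Sigma\cap\{f=0,\ Y_jf\ne0\}$, which is an embedded hypersurface of $\Sigma$. There are countably many generators, and countably many neighborhoods cover $\Sigma$. ∎
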